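# A Kneser–Poulsen Theorem for Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the covering numbers of a Gaussian reproducing kernel Hilbert space decrease when the input set is contracted. On the real line they do, up to an absolute factor in the radius and with no loss in the number of balls. The reason is an exact inequality: every contraction of the line decreases Gaussian Gram determinants. A contraction with values in $\mathbb R^m$ can multiply the log-covering numbers by a factor of order $\log^{m-1}(1/\varepsilon)$, and no more. We also determine how the optimal constant in polynomial covering number bounds depends on the input set and on the kernel width.

## 1 Introduction

The estimation error of learning algorithms with Gaussian kernels is usually controlled by covering numbers. For a bounded non-empty set $X\subseteq\mathbb R^d$ and $\sigma>0$, let $H_\sigma(X)$ be the reproducing kernel Hilbert space (RKHS) of
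$$k_\sigma(x,x'):=\exp(-\sigma^2|x-x'|^2),\qquad x,x'\in X,$$
where $|\cdot|$ is the Euclidean norm. We write $\mathcal N_\sigma(X,\varepsilon)$ for the least number of closed $\varepsilon$-balls of $\ell_\infty(X)$ that cover the unit ball of $H_\sigma(X)$, and $\mathcal H_\sigma(X,\varepsilon):=\log\mathcal N_\sigma(X,\varepsilon)$. Anisotropic kernels are included by rescaling the coordinates of $X$.

After work of Zhou [20], van der Vaart and van Zanten [18], and Kühn [8] on cubes, Steinwart and Fischer [15, Theorems 2.1 and 2.4] proved for all $X$ and $0<\varepsilon\le1$ that
$$\mathcal H_\sigma(X,\varepsilon)\le N(\sigma X)\cdot\binom{4e+d}{d}e^{-d}\cdot\frac{\log^{d+1}(4/\varepsilon)}{(\log\log(4/\varepsilon))^d}.\tag{1}$$
Here $N(A)$ is the number of Euclidean unit balls needed to cover $A$.

Call a map $T$ a *contraction* if $|Tx-Tx'|\le|x-x'|$ for all $x,x'$. Clipping the inputs, taking absolute values, and applying $\tanh$ to each feature are examples. By Kirszbraun's extension theorem, the right hand side of (1) cannot increase when $X$ is replaced by its image under a contraction $T:X\to\mathbb R^d$. This raises the following question.

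> *Do the covering numbers themselves decrease when the input set is contracted?*

This is an analogue of the Kneser–Poulsen conjecture on the volume of a union of balls, which was proved in the plane by Bezdek and Connelly [2]. Some Gaussian quantities are known to decrease under all contractions. These include the expected supremum of the process with covariance $k_\sigma$, by Slepian's lemma, and the entropy of a Gaussian convolution, by a theorem of Aishwarya and Li [1].

Such results do not settle our question. The covering numbers depend on the absolutely convex hull of the feature vectors $k_\sigma(\cdot,x)$, and a contraction of these vectors need not extend to a contraction of one hull onto the other. Accordingly, Mourtada's comparison theorem for the closely related small ball probabilities requires convex index sets [9, Corollary 1.5 and Proposition 1.1]. Pulling functions back does not help either, since $f\circ T$ is in general not analytic.

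We show that the answer is positive on the line, and we find the exact order of its failure in every higher dimension. Section 2 states and discusses these results, and Section 3 contains the proofs.

## 2 Main Results

We first consider contractions between subsets of $\mathbb R$, and then contractions between sets of arbitrary dimensions.

### 2.1 Contractions of the Line

Our first theorem is an inequality without any constants.

**Theorem 2.1.** *Let $x_1,\dots,x_n,y_1,\dots,y_n\in\mathbb R$ satisfy $|y_i-y_j|\le|x_i-x_j|$ for all $i,j$. Then for all $\sigma>0$ we have*
$$\det\big(k_\sigma(y_i,y_j)\big)_{i,j=1}^n\le\det\big(k_\sigma(x_i,x_j)\big)_{i,j=1}^n .$$

Two special cases follow from classical results. For affine contractions, in any dimension, the Gram matrix of the $x_i$ is the entrywise product of the Gram matrix of the $y_i$ and a correlation matrix, so Oppenheim's inequality [10] applies. For monotone contractions one can use the Karlin–McGregor formula [5]. It identifies the right hand side with the probability that independent Brownian bridges from $x_i$ to $x_i$ of duration $1/(2\sigma^2)$ do not meet. The new case is that of maps which fold the line and thereby reorder the points. We treat it by representation theory.

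The theorem is not a consequence of entrywise monotonicity. For $x_1<x_2<x_3$ the determinant is $1-a^2-b^2-c^2+2abc$, where $c=k_\sigma(x_1,x_3)$ satisfies $c<ab$. Bending the line slightly at $x_2$ is a contraction that fixes $a$ and $b$ and increases $c$, and hence it *increases* the determinant. So Theorem 2.1 is false in the plane. Jozsa and Schlienz [4] observed a related phenomenon for the von Neumann entropy.

For a Gram matrix $G$ and $\lambda>0$, the quantity $\det(I+G/\lambda)$ is a positive combination of principal minors. Theorem 2.1 therefore shows that the information gain $\frac12\log\det(I+G/\lambda)$ decreases under contractions of the line. The same holds for product designs in $\mathbb R^d$, anisotropic kernels, and coordinatewise contractions. Indeed, $\det(I+A\otimes B)=\prod_j\det(I+\beta_jA)$, where the $\beta_j$ are the eigenvalues of $B$.

The next theorem answers our question on the line.

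**Theorem 2.2.** *There is an absolute constant $C$ such that for all bounded $X\subseteq\mathbb R$, all contractions $T:X\to\mathbb R$, and all $\sigma,\varepsilon>0$ we have*
$$\mathcal N_\sigma(TX,C\varepsilon)\le\mathcal N_\sigma(X,\varepsilon).$$

Equivalently, each entropy number of the embedding $H_\sigma(TX)\to\ell_\infty(TX)$ is at most $C$ times the entropy number for $X$ with the same index. We have not tried to make $C$ small.

To illustrate the theorem, let $X\subseteq\mathbb R$ be compact with Lebesgue measure $a$. The map that sends $x$ to the measure of $X\cap(-\infty,x]$ is a contraction of $X$ onto $[0,a]$, and hence
$$\mathcal N_\sigma([0,a],C\varepsilon)\le\mathcal N_\sigma(X,\varepsilon),\qquad\sigma,\varepsilon>0 .$$
Thus lower bounds for intervals, such as Kühn's [8], carry over to all compact sets of the same measure.

### 2.2 Contractions in Higher Dimensions

In general there is a loss, and it is governed by the dimension of the target alone.

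**Theorem 2.3.** *For every $m\ge1$ there is a constant $C_m$ such that for all $d\geq 1$, all bounded $X\subseteq\mathbb R^d$, all contractions $T:X\to\mathbb R^m$, all $\sigma>0$, and all $0<\varepsilon\le1$ we have*
$$\mathcal H_\sigma(TX,C_m\varepsilon)\le C_m\log^{m-1}(4/\varepsilon)\cdot\mathcal H_\sigma(X,\varepsilon).$$

For comparison, one can combine (1) for $TX$ with the volume lower bound for well separated points of $X$. This gives a factor of order $(\log(4/\varepsilon)/\log\log(4/\varepsilon))^m$, and only if $\varepsilon$ is small in terms of $N(\sigma TX)$.

For $m=1$, Theorem 2.3 says that real-valued contractions decrease the log-covering numbers up to absolute constants, however large $d$ is. We do not know whether the sharper Theorems 2.1 and 2.2 extend to all contractions $\mathbb R^d\to\mathbb R$. For $m\ge2$ the logarithmic factor is necessary, even if the radius is enlarged much more.

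**Theorem 2.4.** *For every $m\ge2$ there are a contraction $T:[-1,1]\to\mathbb R^m$ and a constant $c_m>0$ such that for all sufficiently small $\varepsilon$ and $\sigma^2=\log(1/\varepsilon)$ we have*
$$\mathcal H_\sigma\big(T[-1,1],\sqrt\varepsilon\big)\ge c_m\log^{m-1}(4/\varepsilon)\cdot\mathcal H_\sigma\big([-1,1],\varepsilon\big).$$

Oracle inequalities for support vector machines often use only the constant
$$K_{X,\sigma,p}:=\sup_{0<\varepsilon\le 1}\varepsilon^p\,\mathcal H_\sigma(X,\varepsilon),$$
whose behavior was the motivation of [15]. For this constant the logarithmic loss disappears.

**Theorem 2.5.** *For $m\ge1$ and $0<p<2$ there is a constant $C_{m,p}$ such that for all $X$, $T$, and $\sigma$ as in Theorem 2.3 we have*
$$C_{m,p}^{-1}\,K_{TX,\sigma,p}\le N(\sigma TX)^{1-p/2}\le C_{m,p}\,K_{X,\sigma,p}.$$

Taking the identity for $T$, we see that $K_{X,\sigma,p}$ has exactly the order $N(\sigma X)^{1-p/2}$ for every bounded $X\subseteq\mathbb R^d$. The bounds in [15] are linear in $N(\sigma X)$. On a ball, the factor $\sigma^d$ thus improves to $\sigma^{(1-p/2)d}$. Steinwart and Scovel [16, Theorem 2.1] obtained $\sigma^{(1-p/2)(1+\delta)d}$, for every $\delta>0$, in the weaker empirical $L_2$-norms.

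## 3 Proofs

We begin with some standard facts. By rescaling we may assume that the kernel is $k(x,x')=e^{-|x-x'|^2/2}$, and we then omit the index $\sigma$. Its RKHS $H$ on $\mathbb R^d$ is invariant under Euclidean isometries and has the orthonormal basis
$$e_\alpha(x)=x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!},\qquad\alpha\in\mathbb N_0^d,$$
see [14, Theorem 4.42]. We write $\|\cdot\|$ for Hilbert space norms and $B_E$ for the unit ball of $E$. The unit ball of $H(X)$ consists of the restrictions of the functions in $B_H$.

For a finite set $J$, let $G_J$ be its Gram matrix, which is positive definite. The restriction of $B_H$ to $J$ is the ellipsoid $G_J^{1/2}B_2^{|J|}$. Since $B_2^n\supseteq n^{-1/2}[-1,1]^n$, comparing volumes gives
$$\mathcal N(X,\varepsilon)\ge\frac{\sqrt{\det G_J}}{(\sqrt n\,\varepsilon)^n},\qquad J\subseteq X,\ |J|=n.\tag{2}$$

For a standard normal variable $\xi$ we put $\phi(t):=-\log\mathbb P(|\xi|\le t)$. This function is decreasing and satisfies
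$$\phi(t)\le\log(3/t)\quad(0<t\le1),\qquad\phi(t)\le2e^{-t^2/2}\quad(t\ge1).\tag{3}$$
Our upper bounds use the following form of an argument of Kuelbs and Li [7].

**Lemma 3.1.** *Let $(u_i)$ be a countable bounded family of non-zero vectors in a Hilbert space $E$, and let $r,\lambda>0$. With respect to the seminorm $\sup_i|\langle\cdot,u_i\rangle|$, the log-covering number of $B_E$ at radius $2r/\lambda$ is at most*
$$\lambda^2/2+\sum_i\phi(r/\|u_i\|).$$

*Proof.* Let $f_1,\dots,f_n\in B_E$ have mutual distances greater than $2r/\lambda$. Finitely many $u_i$ witness this, so we may assume that the family is finite and that $E$ is finite-dimensional. Let $\nu$ be the standard Gaussian measure on $E$, and let $A:=\{f:\max_i|\langle f,u_i\rangle|\le r\}$.

The sets $\lambda f_j+A$ are disjoint. Since $A$ is symmetric, each of them has measure at least $e^{-\lambda^2/2}\nu(A)$. Šidák's inequality [13] gives $\nu(A)\ge\prod_ie^{-\phi(r/\|u_i\|)}$. This bounds $n$, and a maximal separated family yields the covering. ∎

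### 3.1 Gram Determinants

We express a discrete version of the determinant as the dimension of a vector space that depends only on the pairwise distances.

Let $W$ be a finite-dimensional rational representation of $\mathrm{GL}_n(\mathbb C)$. We denote its weight spaces by $W[\mu]$, $\mu\in\mathbb Z^n$, and the matrix units of $\mathfrak{gl}_n$ by $E_{ij}$. Let $V_\lambda$ be the irreducible representation with highest weight $\lambda_1\ge\dots\ge\lambda_n$. By a theorem of Parthasarathy, Ranga Rao, and Varadarajan [11, Theorem 2.1], applied to the irreducible components of $W$, the multiplicity of $V_\lambda$ in $V_\lambda\otimes W$ equals
$$\dim\big\{w\in W[0]:\ E_{i,i+1}^{\lambda_i-\lambda_{i+1}+1}w=0\text{ for }1\le i<n\big\}.\tag{4}$$
This formula depends on the order of the coordinates. The next lemma removes that dependence.

**Lemma 3.2.** *For $x\in\mathbb Z^n$ define*
$$W_x:=\big\{w\in W[0]:\ E_{ij}^{|x_i-x_j|}w=0\text{ for all }i\ne j\big\}.$$
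*Then we have*
$$\dim W_x=\sum_{\pi\in S_n}\operatorname{sgn}(\pi)\dim W\big[(x_i-x_{\pi(i)})_{i=1}^n\big].\tag{5}$$

*Proof.* If two coordinates of $x$ coincide, both sides vanish. Since permutation matrices act on $W$, both sides are invariant under permutations of the coordinates. We may therefore assume $x_1>\dots>x_n$. Put $\lambda_i:=x_i-(n-i)$ and $V:=V_\lambda$.

The right hand side of (5) is the coefficient of $z^x$ in the product of $\det(z_i^{x_j})$ and the character of $W$. By Weyl's character formula, it is the multiplicity of $V$ in $V\otimes W$, that is,
$$\kappa:=\dim\operatorname{Hom}_{\mathrm{GL}_n}(V\otimes V^*,W).$$
As $\lambda_i-\lambda_{i+1}+1=x_i-x_{i+1}$, the space $W_x$ is contained in the space in (4). Hence $\dim W_x\le\kappa$.

For the converse, let $v\in V$ be a highest weight vector and $v^*\in V^*$ a lowest weight vector. Then $v\otimes v^*$ has weight $0$. It generates $V\otimes V^*$, because the raising operators produce $v\otimes V^*$ from it, and the lowering operators then produce the whole space. For $i<j$ we have $E_{ij}v=0$ and $E_{ji}v^*=0$. The representation theory of $\mathfrak{sl}_2$ thus gives, for all $l>\lambda_i-\lambda_j$,
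$$E_{ij}^l(v\otimes v^*)=v\otimes E_{ij}^lv^*=0,\qquad E_{ji}^l(v\otimes v^*)=E_{ji}^lv\otimes v^*=0 .$$
This applies to $l=x_i-x_j=\lambda_i-\lambda_j+j-i$. Consequently, evaluation at $v\otimes v^*$ maps $\operatorname{Hom}_{\mathrm{GL}_n}(V\otimes V^*,W)$ injectively into $W_x$, and $\kappa\le\dim W_x$ follows. ∎

*Proof of Theorem 2.1.* First let $x,y\in\mathbb Z^n$. Let $\Lambda$ be the full exterior algebra of $\mathbb C^n$, and put $W:=(\Lambda\otimes\Lambda^*)^{\otimes q}$ for some $q\ge 1$. The character of $W$ is $\prod_i(1+z_i)^q(1+z_i^{-1})^q$, and hence $\dim W[\mu]=\prod_i\binom{2q}{q+\mu_i}$. Our assumption gives $W_y\subseteq W_x$, so Lemma 3.2 yields
$$\det\left(\binom{2q}{q+y_i-y_j}\right)_{i,j}\le\det\left(\binom{2q}{q+x_i-x_j}\right)_{i,j}.$$

For rational $x,y$ we apply this to $lx$, $ly$, and $q=l^2$, where $l$ runs through the multiples of a common denominator. Since
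$$\binom{2l^2}{l^2+lt}\Big/\binom{2l^2}{l^2}\to e^{-t^2},$$
we obtain the assertion for $\sigma=1$.

For real $x,y$ we may assume that the $y_i$ are distinct, as otherwise the left hand side vanishes. Replacing $y$ by $\theta y$ with $0<\theta<1$ makes all assumed inequalities strict. We can then approximate both configurations by rational ones, and finally let $\theta\to1$. Rescaling gives all $\sigma>0$. ∎

### 3.2 Covering Numbers on the Line

We now show that on the line the volume bound (2) can essentially be reversed. The first step combines chaining with Šidák's inequality, as in Talagrand [17].

**Lemma 3.3.** *Let $U$ be a union of $q$ curves of length at most $6$ in the unit ball of a Hilbert space $E$, and let $n\ge1$. With respect to $\sup_{u\in U}|\langle\cdot,u\rangle|$, the log-covering number of $B_E$ at radius $32/\sqrt n$ is at most $6n\log(e+q/n)$.*

*Proof.* For $j\ge0$ choose a $2^{-j}$-net $U_j\subseteq U$ with at most $3q2^j$ points. Put $D_0:=U_0$. For $j\ge1$, let $D_j$ consist of the differences between each point of $U_j$ and a nearest point of $U_{j-1}$. The vectors in $D_j$ have norm at most $2^{1-j}$, and
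$$\sup_{u\in U}|\langle f,u\rangle|\le\sum_{j\ge0}\max_{u\in D_j}|\langle f,u\rangle|\le\sup_{j\ge0}\max_{u\in D_j}|\langle f,4\cdot2^{j/2}u\rangle| .$$
Put $L:=\log(e+q/n)$ and apply Lemma 3.1 with $r=16\sqrt L$ and $\lambda=\sqrt{nL}$. By (3), the resulting bound is at most
$$nL/2+6q\sum_{j\ge0}2^je^{-2L2^j}\le nL/2+6qe^{-L}\sum_{j\ge0}2^je^{-2^j}\le nL/2+5n\le 6nL.\qquad∎$$

For a bounded set $Y$ we define
$$\mathcal V(Y,\varepsilon):=\sup_{J\subseteq Y\text{ finite}}\varepsilon^{-|J|}\sqrt{\det G_J/|J|!},$$
where the empty set contributes $1$. From (2) and $n!\ge(n/e)^n$ we get
$$\mathcal V(Y,\varepsilon)\le\mathcal N(Y,\varepsilon/2).\tag{6}$$

**Lemma 3.4.** *Let $Y\subseteq\mathbb R$ be finite and non-empty, and let $0<\varepsilon<1$. Let $J$ attain $\mathcal V(Y,\varepsilon)$, and put*
$$n:=|J|,\qquad V:=\operatorname{span}\{k(\cdot,y):y\in J\}\subseteq H,\qquad\rho(t):=\operatorname{dist}(k(\cdot,t),V).$$
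*Let $M$ be the largest cardinality of a subset of $Y$ with mutual distances at least $3$. Then:*

*i) $1\le n\le\varepsilon^{-2}$, and $\rho(y)\le\sqrt{2n}\,\varepsilon$ for all $y\in Y$.*

*ii) $\mathcal H(Y,110\varepsilon)\le\log\mathcal V(Y,\varepsilon)+17n\log(e+M/n)$.*

*Proof.* i) A singleton contributes $1/\varepsilon>1$, so $n\ge1$. Removing a point does not decrease the Gram determinant, so the maximality of $J$ gives $\sqrt n\,\varepsilon\le1$. Adding a point $y$ multiplies the determinant by $\rho(y)^2$, so $\rho(y)\le\sqrt{n+1}\,\varepsilon$.

ii) Since $B_H\subseteq B_{V^\perp}+B_V$, we cover these two balls separately.

*The ball of $V^\perp$.* The space $V^\perp$ consists of the functions vanishing on $J$. For $t\notin J$, let $u(t)$ be the normalized projection of $k(\cdot,t)$ onto $V^\perp$. Then $f(t)=\rho(t)\langle f,u(t)\rangle$ for $f\in V^\perp$. Since $u'(t)\perp u(t)$, differentiation gives
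$$\rho(t)\|u'(t)\|=\sup\{f'(t):\ f\in B_{V^\perp},\ f(t)=0\}.$$
The identity $e_j(z)/z=e_{j-1}(z)/\sqrt j$ and translation invariance show that $f_1(z):=f(z)/(z-t)$ has norm at most $1$ for every such $f$. Moreover, $f_1$ vanishes on $J$. Hence $f'(t)=f_1(t)\le\rho(t)$, and we conclude that $\|u'(t)\|\le1$.

The set $Y$ is covered by $M$ disjoint intervals of length at most $6$. Removing $J$ leaves at most $M+n$ intervals, and $u$ maps each of them to a curve of length at most $6$. By i) and Lemma 3.3, the log-covering number of $B_{V^\perp}$ in $\ell_\infty(Y)$ at radius $46\varepsilon$ is at most $6n\log(e+1+M/n)$.

*The ball of $V$.* By the theorem of Kiefer and Wolfowitz [6], there is a probability measure $\mu$ on $Y$ with
$$\max_{y\in Y}|f(y)|\le\sqrt n\,\|f\|_{L_2(\mu)},\qquad f\in V.$$
Let $E$ be the space $V$ with the inner product of $L_2(\mu)$, which is definite since $J\subseteq Y$. For $t\in\mathbb R$, let $\Theta(t)\in E$ represent evaluation at $t$. Then $\Theta(t)\ne0$, and $\|\Theta(y)\|_E\le\sqrt n$ for $y\in Y$.

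A non-zero $f\in V$ has the form $e^{-t^2/2}\sum_{y\in J}c_ye^{yt}$, and so it has at most $n-1$ real zeros. By Crofton's formula, the length of a spherical curve is $\pi$ times its mean number of intersections with a random hyperplane through the origin, see [3]. The curve $\Theta/\|\Theta\|_E$ therefore has length at most $\pi(n-1)$. Lemma 3.3 with $q=n$ now shows that $B_E$ is covered by at most $e^{8n}$ balls of radius $32$ in $\ell_\infty(Y)$.

It remains to cover $B_V$ by balls of $E$. Let $a_1\ge\dots\ge a_n$ be the semi-axes of $B_V$ in $E$, and let $j$ be the number of those exceeding $\varepsilon$. The usual volume estimate in the first $j$ coordinates covers $B_V$ by at most $3^j\varepsilon^{-j}a_1\cdots a_j$ translates of $2\varepsilon B_E$.

The $a_i^2$ are the eigenvalues of the compression to $V$ of the operator $\sum_y\mu(y)\,k(\cdot,y)\otimes k(\cdot,y)$. Hence $(a_1\cdots a_j)^2$ is at most the $j$-th elementary symmetric function of the eigenvalues of this operator, which is
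$$\sum_{I\subseteq Y,\ |I|=j}\det G_I\prod_{y\in I}\mu(y)\le\frac1{j!}\max_{|I|=j}\det G_I .$$
So $B_V$ is covered by at most $3^ne^{8n}\mathcal V(Y,\varepsilon)$ balls of radius $64\varepsilon$ in $\ell_\infty(Y)$. Adding the two coverings gives ii). ∎

*Proof of Theorem 2.2.* The separation of finitely many functions is witnessed by finitely many points. Hence $\mathcal N(TX,2\delta)\le\sup_Y\mathcal N(Y,\delta)$ for all $\delta>0$, where $Y$ runs through the finite subsets of $TX$. It thus suffices to find an absolute $c>0$ with
$$\mathcal N(Y,110\varepsilon)\le\mathcal N(X,c\varepsilon)$$
for all such $Y$. For $\varepsilon\ge1$ the left hand side equals $1$. So let $\varepsilon<1$, and use the notation of Lemma 3.4.

*Case $M\le2n$.* Lemma 3.4, the definition of $\mathcal V$, Theorem 2.1, and (6) give
$$\mathcal N(Y,110\varepsilon)\le e^{27n}\mathcal V(Y,\varepsilon)\le\mathcal V(Y,e^{-27}\varepsilon)\le\mathcal V(X,e^{-27}\varepsilon)\le\mathcal N(X,e^{-27}\varepsilon/2).$$

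*Case $M>2n$.* Let $Z\subseteq Y$ consist of $M$ points with mutual distances at least $3$. The off-diagonal row sums of $G_Z$ are at most $2\sum_{j\ge1}e^{-9j^2/2}<1/2$, so $G_Z\succeq I/2$. Projecting the vectors $k(\cdot,z)$ onto $V^\perp$ changes their Gram matrix by a matrix of rank at most $n$. Consequently,
$$\sum_{z\in Z}\rho(z)^2\ge(M-n)/2>M/4,$$
and part i) of Lemma 3.4 gives $\varepsilon^{-2}\le8n$. All Gram determinants are at most $1$, so $\log\mathcal V(Y,\varepsilon)\le\varepsilon^{-2}/2\le4n$. With $b:=\lfloor M/n\rfloor\ge2$, part ii) yields
$$\mathcal N(Y,110\varepsilon)\le(e+M/n)^{21n}\le(b+1)^{42n}.$$

Fix an absolute integer $t$ such that $\binom{b+t}{t}\ge(b+1)^{42}$ for all $b\ge1$. It exists because $t=43$ works for large $b$, and increasing $t$ handles the finitely many others.

Choose one preimage in $X$ for each point of $Z$. These preimages also have mutual distances at least $3$, so the restriction of $B_H$ to them contains $\frac12B_2^M$. Consider the vectors in $\mathbb N_0^M$ that are supported on $n$ fixed disjoint blocks of length $b$ and have sum at most $t$ on each block. There are $\binom{b+t}{t}^n$ of them, and their Euclidean norms are at most $t\sqrt n\le t/\varepsilon$. After multiplication by $\varepsilon/(2t)$ they lie in $\frac12B_2^M$ and have mutual sup-distances at least $\varepsilon/(2t)$. Hence $\mathcal N(X,\varepsilon/(5t))\ge(b+1)^{42n}$. ∎

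### 3.3 Contractions in Higher Dimensions

We start with a bound on Gram matrices that involves only distances.

**Lemma 3.5.** *For all $d\geq 1$ and all $J\subseteq\mathbb R^d$ with $|J|=q$ we have*
$$\operatorname{tr}G_J^{-1}\le\sum_{x\in J}\ \prod_{x'\in J\setminus\{x\}}\Big(1+\frac{\sqrt q}{|x-x'|}\Big)^2 .$$

*Proof.* The diagonal entry of $G_J^{-1}$ at $x$ is the least squared norm of an $f\in H$ that equals $1$ at $x$ and vanishes on $J\setminus\{x\}$. We may assume $x=0$ and take
$$f(z):=e^{-|z|^2/2}\prod_{x'\ne0}\big(1-\langle z,x'\rangle/|x'|^2\big).$$
Multiplication by $z_1$ maps $e_\alpha$ to $\sqrt{\alpha_1+1}\,e_{\alpha+(1,0,\dots,0)}$. It therefore has norm at most $\sqrt q$ on the span of the $e_\alpha$ of degree less than $q$. By rotation invariance the same holds for every linear form of norm one. Applying this to each factor of $f$ proves the assertion. ∎

In what follows, $X\subseteq\mathbb R^d$ is bounded, $T:X\to\mathbb R^m$ is a contraction, and $Y:=TX$. Unless stated otherwise, all constants depend only on $m$.

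Fix $\ell\ge1$, and put $R:=\sqrt\ell$ and $g(y,y'):=\log_+(R/|y-y'|)$, with $g(y,y)=\infty$. As in the construction of Leja points, we choose $s_1,s_2,\ldots\in Y$ successively, subject to
$$\sum_{i<j}g(s_j,s_i)\le\ell,\tag{7}$$
for as long as this is possible. A set of diameter at most $R/e$ contains at most $\ell+1$ of these points. So there is a constant $b$ such that every cube of side $3R$ contains at most $b\ell$ of them. In particular, the procedure ends with a finite set $S$, and
$$\sum_{s\in S}g(y,s)>\ell,\qquad y\in Y.\tag{8}$$
We put $h:=|S|$ and partition $\mathbb R^m$ into a grid of half-open cubes of side $R$. The next two lemmas use the same number $h$ to obtain a lower bound for $X$ and an upper bound for $Y$.

**Lemma 3.6.** *There is a constant $\beta\ge1$ such that $X$ contains a finite set $Z$ with $|Z|\ge h/\beta$ and $G_Z\succeq e^{-2\beta\ell}I$.*

*Proof.* By (7), the sum of $g(s,s')$ over all ordered pairs $s\ne s'$ in $S$ is at most $2\ell h$. So at least $h/2$ points $s\in S$ satisfy $\sum_{s'\ne s}g(s,s')\le4\ell$.

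For an integer $A\ge2$, sort the grid cubes into $A^m$ classes by their indices modulo $A$. The cubes of one class contain at least $h/(2A^m)$ of these points. Let $Z\subseteq X$ contain one preimage of each of them.

The cubes divide $G_Z$ into blocks. A diagonal block has size $q\le b\ell$. For two of its points $x\ne x'$, the contraction property gives
$$1+\sqrt q/|x-x'|\le(1+\sqrt b)\,e^{g(Tx,Tx')}.$$
By Lemma 3.5, the inverse of this block has trace at most $b\ell(1+\sqrt b)^{2b\ell}e^{8\ell}\le e^{b'\ell}$, where $b'$ does not depend on $A$. The block diagonal part of $G_Z$ is therefore at least $e^{-b'\ell}I$.

Again by the contraction property, the row sums of the remaining part are at most
$$b\ell\sum_{\nu\in\mathbb Z^m\setminus\{0\}}\exp\big(-\ell(A-1)^2|\nu|^2/2\big).$$
For a sufficiently large constant $A$, this is at most $\frac12e^{-b'\ell}$ for all $\ell\ge1$. The assertion follows. ∎

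**Lemma 3.7.** *There is a constant $\gamma\geq 1$ such that for all $r,\lambda>0$ we have*
$$\mathcal H(Y,2r/\lambda)\le\lambda^2/2+\gamma\,\ell^{m-1}h\sum_{j\ge0}(j+1)^m\phi\big(r\,e^{(j/2-\gamma)\ell}\big).\tag{9}$$

*Proof.* Here $H$ denotes the RKHS on $\mathbb R^m$. Let $Q$ be a grid cube that meets $Y$. By translation we assume that its center is $0$. Put $h_Q:=|S\cap3Q|$ and
$$P_a(w):=\prod_{s\in S\cap3Q}(w-s_a),\qquad a=1,\dots,m,$$
where $s_a$ now denotes the $a$-th coordinate of $s$.

Let $y\in Y\cap Q$. Every $s\in S$ with $g(y,s)>0$ lies in $3Q$, and every $s\in S\cap3Q$ satisfies $|y_a-s_a|\le2Re^{-g(y,s)}$. For complex $w_a$ with $|w_a|=4R$ we have $|w_a-s_a|\ge2R$. Hence (8) shows that $\theta_a:=P_a(y_a)/P_a(w_a)$ satisfies $|\theta_a|\le e^{-\ell}$. We use Jacobi's expansion of the Cauchy kernel, see [19]:
$$\frac1{w_a-y_a}=\sum_{i\ge0}\frac{(1-\theta_a)\,\theta_a^i}{w_a-y_a}.\tag{10}$$
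Its $i$-th term is a polynomial in $y_a$ of degree less than $(i+1)h_Q$.

For $f\in H$, the function $F(z):=f(z)e^{|z|^2/2}$ extends from $\mathbb R^m$ to an entire function with $|F(w)|\le e^{|w|^2/2}\|f\|$. Insert (10) into Cauchy's formula on the torus $|w_1|=\dots=|w_m|=4R$, and collect the terms whose indices sum to $j$. This gives $F=\sum_{j\ge0}F_j$ on $Y\cap Q$. Here $F_j$ is a real polynomial of degree less than $(j+1)h_Q$ in each variable, it depends linearly on $f$, and
$$\sup_{Y\cap Q}|F_j|\le\eta_j\|f\|,\qquad\eta_j:=3^m(j+1)^me^{(8m-j)\ell}.$$

The map $f\mapsto F_j|_{Y\cap Q}$ has rank $D\le((j+1)h_Q)^m$. If $u_1,\dots,u_D$ is an orthonormal basis of the orthogonal complement of its kernel, then
$$\sup_{Y\cap Q}|F_j|\le\eta_j\sqrt D\,\max_i|\langle f,u_i\rangle| .$$
Let $U_j$ consist of the vectors $2(j+1)^2\eta_j\sqrt D\,u_i$ obtained from all cubes $Q$ that meet $Y$. Since $|f|\le|F|$ and $\sum_j(j+1)^{-2}\le2$, we find
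$$\sup_Y|f|\le\sup_{j\ge0}\max_{u\in U_j}|\langle f,u\rangle| .$$

Finally, $h_Q\le b\ell$ and $\sum_Qh_Q\le3^mh$. For a suitable constant $\gamma$ we thus have $|U_j|\le\gamma(j+1)^m\ell^{m-1}h$, and $\|u\|\le e^{(\gamma-j/2)\ell}$ for $u\in U_j$. Lemma 3.1 gives (9). ∎

*Proof of Theorem 2.3.* If $\varepsilon>e^{-\beta}/3$, the left hand side vanishes for $C_m\ge3e^\beta$. So let $\varepsilon\le e^{-\beta}/3$, and put
$$n:=\lceil\mathcal H(X,\varepsilon)\rceil,\qquad v:=\sqrt n\,\varepsilon .$$
Since $\mathcal N(X,\varepsilon)\ge1/\varepsilon$, we have $1\le n\le2\mathcal H(X,\varepsilon)$. We apply (9) with $\lambda=\sqrt n$ and $r=av$, where $a\ge1$ is a constant chosen below. This bounds $\mathcal H(Y,2a\varepsilon)$.

*Case $v\le e^{-\beta-2}$.* Define $\ell$ by $v=e^{-(\beta+2)\ell}$, so that $1\le\ell\le\log(1/\varepsilon)$. Take $Z$ from Lemma 3.6 and a subset $J\subseteq Z$ with $\min\{n,|Z|\}$ points. Then (2) gives
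$$n\ge|J|\log(e^{-\beta\ell}/v)=2\ell|J| .$$
This forces $J=Z$, and hence $h\le\beta n/(2\ell)$.

With $j_0:=2(\gamma+\beta+2)$, the argument of $\phi$ in (9) is at least $e^{(j-j_0)\ell/2}$. By (3), the terms with $j\le j_0$ contribute at most $C\ell$ to the sum, and the others at most $C$. Therefore $\mathcal H(Y,2a\varepsilon)\le C'\ell^{m-1}n$.

*Case $v>e^{-\beta-2}$.* Take $\ell=1$, let $Z$ be as in Lemma 3.6, and put
$$q:=\min\{n,\lfloor(3e^\beta\varepsilon)^{-2}\rfloor\}\ge1 .$$
Suppose that $|Z|>n$. As in Schütt's lower bound [12], consider the vectors $3\varepsilon\mathbf 1_A$ with $A\subseteq Z$ and $|A|=q$. Their Euclidean norms are at most $e^{-\beta}$, so they are restrictions of functions in $B_H$. Their mutual sup-distances are $3\varepsilon$, and hence
$$e^n\ge\binom{|Z|}q\ge(|Z|/n)^q .$$
Moreover, $n/q\le\max\{1,18e^{2\beta}v^2\}\le C_1v^2$ for a constant $C_1$. We conclude that $h\le\beta ne^{C_1v^2}$, which is also true if $|Z|\le n$.

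Since $v$ is bounded from below, (3) shows that for a sufficiently large constant $a$ the sum in (9) is at most
$$2\sum_{j\ge0}(j+1)^m\exp\big(-a^2v^2e^{j-2\gamma}/2\big)\le e^{-C_1v^2}.$$
Hence $\mathcal H(Y,2a\varepsilon)\le(1/2+\beta\gamma)n$. ∎

*Proof of Theorem 2.4.* For $\omega\in\{0,1\}^{\mathbb N}$ define $x(\omega)\in[-1,1]$ and $y(\omega)\in\mathbb R^m$ by
$$x(\omega):=-1+3\sum_{i\ge1}\omega_i3^{-i},\qquad y(\omega)_a:=\sum_{l\ge1}\omega_{(l-1)m+a}\,3^{-lm}.$$
If $\omega$ and $\omega'$ first differ at position $i$, then
$$|y(\omega)-y(\omega')|\le\tfrac32\,3^{-i}\le|x(\omega)-x(\omega')| .$$
So $x(\omega)\mapsto y(\omega)$ is a contraction, and we extend it to a contraction $T$ on $[-1,1]$. For every $q=2^s$, the range of $T$ contains $A^m$, where
$$A:=\Big\{\sum_{l=1}^s\omega_l3^{-lm}:\ \omega\in\{0,1\}^s\Big\}.$$

Put $L:=\log(1/\varepsilon)=\sigma^2$. Passing to our normalization dilates $A$ by $\sqrt{2L}$. Given a point of $A$, there are $2^{s-l}$ points whose first differing digit is the $l$-th one, and they have distance at least $3^{-lm}/2$ from it. For $q\le2L$, Lemma 3.5 thus gives
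$$\operatorname{tr}G_{\sqrt{2L}A}^{-1}\le q\prod_{l=1}^s(1+2\cdot3^{lm})^{2\cdot2^{s-l}}\le e^{Cq}.$$
The Gram matrix of $\sqrt{2L}A^m$ is the $m$-th tensor power of $G_{\sqrt{2L}A}$, and so it is at least $e^{-Cmq}I$. By (2) there is a constant $C'\ge1$ with
$$\mathcal H_\sigma\big(T[-1,1],\sqrt\varepsilon\big)\ge q^m(L/2-C'q).$$
If $q$ is the largest power of two not exceeding $L/(4C')$, the right hand side is at least $cL^{m+1}$.

On the other hand, [15, Lemma 3.3] for $d=1$ states that, with $t:=\log(4/\varepsilon)$ and Lambert's function $W_0$,
$$\mathcal H_\sigma([-1,1],\varepsilon)\le\Big(1+2e\sigma^2\exp\big(W_0(t/(e\sigma^2))\big)\Big)\,t .$$
For $\sigma^2=L$ this is $O(L^2)$, which proves the theorem. ∎

*Proof of Theorem 2.5.* Constants may now also depend on $p$. We take $\ell=1$. By (8) the unit balls around $S$ cover $Y$, and every unit ball contains at most $b$ points of $S$. Hence $N(Y)\le h\le bN(Y)$. In our normalization $\sigma=2^{-1/2}$, so $h$ is comparable to $N(\sigma Y)$.

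For the first inequality put $q:=2p/(2-p)$. By (3) we have $\phi(t)\le Ct^{-q}$ for all $t>0$. So (9) with $r=\lambda\varepsilon/2$ gives
$$\mathcal H(Y,\varepsilon)\le\lambda^2/2+C'h(\lambda\varepsilon)^{-q}.$$
For $\lambda^2:=h^{1-p/2}\varepsilon^{-p}$ we have $h(\lambda\varepsilon)^{-q}=\lambda^2$, and therefore $K_{Y,\sigma,p}\le C''h^{1-p/2}$.

For the second inequality take $Z$ from Lemma 3.6 and put $\varepsilon:=e^{-\beta-1}|Z|^{-1/2}$. Then (2) gives $\mathcal H(X,\varepsilon)\ge|Z|$, and hence
$$K_{X,\sigma,p}\ge e^{-p(\beta+1)}(h/\beta)^{1-p/2}.\qquad∎$$

## References

[1] G. Aishwarya and D. Li. The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664, 2024.

[2] K. Bezdek and R. Connelly. Pushing disks apart: the Kneser–Poulsen conjecture in the plane. *J. Reine Angew. Math.* 553, 2002.

[3] A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc.* 32, 1995.

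[4] R. Jozsa and J. Schlienz. Distinguishability of states and von Neumann entropy. *Phys. Rev. A* 62, 2000.

[5] S. Karlin and J. McGregor. Coincidence probabilities. *Pacific J. Math.* 9, 1959.

[6] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.

[7] J. Kuelbs and W. V. Li. Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* 116, 1993.

[8] T. Kühn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. *J. Complexity* 27, 2011.

[9] J. Mourtada. Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071, 2026.

[10] A. Oppenheim. Inequalities connected with definite Hermitian forms. *J. London Math. Soc.* 5, 1930.

[11] K. R. Parthasarathy, R. Ranga Rao, and V. S. Varadarajan. Representations of complex semi-simple Lie groups and Lie algebras. *Ann. of Math.* 85, 1967.

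[12] C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory* 40, 1984.

[13] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.

[14] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

[15] I. Steinwart and S. Fischer. A closer look at covering number bounds for Gaussian kernels. arXiv:1912.11741, 2019.

[16] I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Ann. Statist.* 35, 2007.

[17] M. Talagrand. New Gaussian estimates for enlarged balls. *Geom. Funct. Anal.* 3, 1993.

[18] A. W. van der Vaart and J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.* 37, 2009.

[19] J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain*. Amer. Math. Soc., 1935.

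[20] D.-X. Zhou. The covering number in learning theory. *J. Complexity* 18, 2002.
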